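# Sharp Asymptotic Thresholds for Panel-Free Digital PCR with Random Barcodes and Randomly Allocated Probes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A set of $P$ nonspecific probes gives each gene a binary barcode, but an $M$-channel digital PCR instrument reads only $M$ bits in each group of droplets. The existing identifiability guarantee requires a fixed panel and a number of groups proportional to its size. Here, we remove the panel and let inference range over all nonnegative mixtures of the $N=2^P-1$ nonzero barcodes. For error-free binary readout, $k$ uniformly random barcodes, and uniformly random probe allocation, we determine the number of groups needed as $P\to\infty$, including its leading constant, in two regimes. If $\ln P\ll M\le P^{o(1)}$ and $\theta=k/2^M$ lies between a positive constant and $P^{o(1)}$, the threshold is $\ln N/\Phi(\theta)$, where $\Phi(\theta)=\mathbb E\ln[(X+1)/\theta]$ and $X\sim\mathrm{Poisson}(\theta)$. If $M\ge2$ and $k$ are fixed, it is $P\ln P/[M(1-2^{1-M})]$. Above either threshold, with high probability, every mixture of the $k$ barcodes is identifiable, any other barcode is detectable, and polynomially many droplets suffice for maximum likelihood estimation at bounded loading. Below the first threshold, almost all of an equal-concentration sample can be replaced by distant barcodes without changing the distribution of the data.

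---

Infection diagnostics must distinguish many possible organisms with few sensors. Kota et al.$^{1}$ addressed this problem with asynchronous fingerprinting. They split a sample into $G$ groups of droplets, read a different subset of barcode probes in each, and pooled the data with the Sparse Poisson Recovery (SPoRe) algorithm.$^{2}$ Their identifiability theorem asks that a binary matrix $\mathbf Z$ have full column rank. For a panel of $N$ barcodes, this requires

$$G(2^M-1)\ge N. \tag{1}$$

This rule gains nothing from the sparsity of samples. It also says nothing about organisms outside the panel, and it concerns infinitely many droplets. Kota et al. flagged unknown barcodes empirically and left both a theory of flagging and a finite-droplet guarantee open.

Compressed sensing suggests a much better rule. For Gaussian matrices under severe undersampling, about $2k\ln(N/k)$ measurements determine a typical nonnegative $k$-sparse vector,$^{3}$ and expander matrices attain the same order.$^{4,5}$ These results do not apply when probes are reused. Barcodes differing in one bit give identical readings in about a fraction $1-M/P$ of the groups, so $\mathbf Z$ is far from an expander. If two probes never share a group, $\mathbf Z$ even has three linearly dependent columns.

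The closest earlier work is that of Khajehnejad, Yoo, Anandkumar, and Hassibi.$^{6}$ Their "summary" measurements are essentially the rows of $\mathbf Z$, and they obtained recovery guarantees with order $k\log N\log\log N$ measurements. Sparse Hadamard transforms reach order $k\log N$ for random supports with purpose-built sampling and decoding.$^{7}$ When all marginals of a given order are available, Kahle determined the worst-case sparsity limit,$^{8}$ and Luh recently obtained sharp results on random faces shared by the cut polytope and its semidefinite relaxation.$^{9}$ Reed–Muller codes$^{10}$ and tensor decomposition$^{11}$ provide related average-case results. To our knowledge, no exact threshold was known for marginals on randomly chosen sets of bits.

In this work, we prove such thresholds for random barcodes, both for a slowly growing number of channels and for a fixed instrument with a fixed number of barcodes. In the first regime, when $k/2^M$ also grows, eq 1 is replaced by the asymptotically necessary and sufficient rule $G(2^M-1)\ge 2k\ln N$. The assay thus attains the Gaussian constant with only about $\log_2N$ distinct probes, the fewest that can label $N$ analytes.

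## EXPERIMENTAL SECTION

**Assay Model.** This study is mathematical and uses the idealized sensing model of ref 1. A mixture $\boldsymbol\lambda$ assigns a rate $\lambda_b\ge0$ to each nonzero $b\in\{0,1\}^P$. Each droplet independently receives independent $\mathrm{Poisson}(\lambda_b)$ numbers of copies of the barcodes. Group $g$ uses a set $S_g$ of $M$ probes. A droplet in that group reports the bitwise OR of its barcodes on $S_g$.

**Barcodes and Probe Allocation.** The set $\mathcal B$ consists of $k$ independent uniform elements of $\{0,1\}^P$. The sets $S_1,\dots,S_G$ are independent uniform $M$-subsets of the probes, chosen independently of $\mathcal B$. "With high probability" (w.h.p.) means with probability tending to one as $P\to\infty$.

**Inference without a Panel.** We call $\mathcal B$ *identifiable* if no mixture supported in $\mathcal B$ shares its data distribution with any other mixture. The competing mixture may use any number of the $N$ barcodes. This is the relevant notion for SPoRe's likelihood, which imposes nonnegativity but no sparsity constraint.

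## RESULTS AND DISCUSSION

**Outline of the Argument.** Each group sorts barcodes into $2^M$ buckets. Put $\theta=k/2^M$ and $X\sim\mathrm{Poisson}(\theta)$. Heuristically, the bucket of an absent barcode holds $X$ members of $\mathcal B$, whereas the bucket of a present barcode holds $X+1$. The relative entropy between these two laws is

$$\Phi(\theta)=\mathbb E\ln\frac{X+1}{\theta}=\mathbb E\Big[\frac X\theta\ln\frac X\theta\Big]. \tag{2}$$

This suggests that each group supplies $\Phi(\theta)$ of the $\ln N$ nats needed to name a barcode.

Two obstacles separate this heuristic from a theorem. The natural score need not rank every true barcode above its one-bit variants, so it must be repaired. For the converse, counting yields only an approximate imitation of the sample, which must be made exact despite empty buckets and the linear constraints that shared probes create.

**Threshold with Many Channels.** Fix $\varepsilon\in(0,1)$ and $\theta_0>0$, and suppose that

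$$M/\ln P\to\infty,\qquad M\le P^{o(1)},\qquad \theta_0\le\theta\le P^{o(1)}. \tag{3}$$

Thus the number of channels need only grow faster than $\ln\ln N$. Theorem S2.8 shows that the threshold is

$$G^*=\frac{\ln N}{\Phi(\theta)}. \tag{4}$$

- If $G\ge(1+\varepsilon)G^*$, then w.h.p. $\mathcal B$ is identifiable.
- If $G\le(1-\varepsilon)G^*$, then w.h.p. an equal mixture of $(1-o(1))k$ members of $\mathcal B$ has exactly the same data distribution as a mixture whose barcodes differ from every member of $\mathcal B$ in at least $0.4P$ positions.

For example, $\Phi(1)\approx0.573$, so $2^M$ unknown barcodes require about $1.21$ groups per probe. As $\theta\to\infty$, we have $\theta\Phi(\theta)\to1/2$, and therefore $G^*(2^M-1)\sim2k\ln N$.

**Threshold with a Fixed Instrument.** For fixed $M\ge2$ and $k\ge1$, the limiting factor is the most poorly linked probe. Theorem S3.1 shows that the threshold for identifiability is

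$$G^\dagger=\frac{P\ln P}{M(1-2^{1-M})}, \tag{5}$$

which does not depend on $k$. A two-channel instrument therefore needs asymptotically $P\ln P$ random groups to identify any fixed number of random barcodes among $2^P-1$. Thresholds of this order also occur in haplotype phasing.$^{12}$

**Quantification with Finitely Many Droplets.** Above either threshold, Corollary S4.1 bounds the $\ell_1$ error of every estimate whose likelihood is at least that of the true mixture. With $G$ within a constant factor of the threshold and bounded total loading, the required number of droplets is polynomial in $k$, $\log N$, the inverse error, and the inverse failure probability. No lower bound on individual concentrations is needed.

**Out-of-Panel Barcodes.** The set $\mathcal B$ can also be regarded as a panel. Above the threshold, every sample containing a nonzero barcode outside $\mathcal B$ has a data distribution that no mixture in the panel can produce. Corollary S4.1 quantifies the separation. Below the threshold, some out-of-panel samples evade every test. Equations 4 and 5 are therefore also the thresholds for flagging all unknown mixtures.

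**Other Allocations.** Structured allocations may improve on eq 4, but by at most a constant factor when $\theta$ is bounded (Proposition S4.2). At $\theta=1$, any allocation and decoder need $(1/2-o(1))P$ groups, even if $k$ and the concentrations are known.

## CONCLUSIONS

For random barcodes and random allocation, in the two regimes studied, a number of groups nearly linear in the number of probes makes a panel unnecessary. We have determined that number to leading order.

The results have several limits. They are asymptotic and assume error-free readout, and real 16S barcodes are correlated rather than uniform. They do not cover the range between the two regimes, such as fixed $M$ with growing $k$. The imitating mixture below $G^*$ may contain more than $k$ barcodes, so a decoder that enforces sparsity could do better. Finally, we do not prove that gradient ascent finds a high-likelihood estimate, or that one can be found in time polynomial in $k$ and $P$.

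---

# Supporting Information

## S1 Reduction to Marginals

### S1.1 Notation

For $x\in\{0,1\}^P$, we write $x_S$ for its restriction to $S$, and $x_g=x_{S_g}$ for its *bucket* in group $g$. The marginal of a measure $\nu$ on $S_g$ is $\nu_g$. We put $\chi_T(x)=(-1)^{\sum_{l\in T}x_l}$. Distances between points are Hamming distances, and TV denotes total variation distance.

Put $K=k+1$. Add one uniform random vector, modulo 2, to the $k$ barcodes and to the invisible barcode $0$. This gives independent uniform *patterns* $z_1,\dots,z_K$. The translation only permutes the buckets of each group, so we may work with patterns and translate back.

### S1.2 Definitions and Certificates

**Definition S1.1** (Additive Functions)**.** *A function on $\{0,1\}^P$ is additive if it has the form $f(x)=\sum_gf_g(x_g)$. The $f_g$ are its tables. Its weight is the least possible value of $\sum_g\|f_g\|_\infty$.*

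**Definition S1.2** (Certified Sets)**.** *The set $\mathcal B$ is certified if both of the following hold.*

1. *Some additive $Q$ of weight at most $P^3$ is zero on $\mathcal B\cup\{0\}$ and at least one elsewhere.*
2. *Every function $\mathcal B\cup\{0\}\to[-1,1]$ extends to an additive function of weight at most $KP$.*

For two mixtures, put $\Delta=\max_g\sum_{a\ne0}|\lambda_g(a)-\lambda'_g(a)|$.

**Lemma S1.1.** *Two mixtures have the same data distribution if and only if $\Delta=0$. If one has total rate at most $\Lambda$, and their droplet laws are within TV distance $\zeta\le e^{-\Lambda}/2$ in each group, then $\Delta\le2\cdot3^Me^\Lambda\zeta$.*

*Proof.* A readout $y$ in group $g$ satisfies $\Pr(y\le c)=\exp(-\sum_{a\not\le c}\lambda_g(a))$, with the coordinatewise order. Möbius inversion gives, for $a\ne0$,

$$\lambda_g(a)=\sum_{c\le a}(-1)^{|a|-|c|}\ln\Pr(y\le c).$$

These formulas prove the equivalence. Under the further assumptions, all the probabilities are at least $e^{-\Lambda}/2$, so corresponding logarithms differ by at most $2e^\Lambda\zeta$. There are $3^M$ pairs $c\le a$. □

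**Lemma S1.2.** *Let $\mathcal B$ be certified, let $\boldsymbol\lambda$ be supported in $\mathcal B$, and let $\boldsymbol\lambda'$ be any mixture. Then*

$$\sum_{b\notin\mathcal B}\lambda'_b\le2P^3\Delta,\qquad\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1\le6KP^4\Delta .$$

*In particular, $\mathcal B$ is identifiable.*

*Proof.* If $f$ is additive with weight $W$ and $f(0)=0$, replacing each $f_g$ by $f_g-f_g(0)$ shows that $|\langle f,\boldsymbol\lambda-\boldsymbol\lambda'\rangle|\le2W\Delta$. Taking $f=Q$ gives the first bound. Next take $f(0)=0$ and $f(b)=\operatorname{sign}(\lambda_b-\lambda'_b)$ on $\mathcal B$. Then

$$\sum_{b\in\mathcal B}|\lambda_b-\lambda'_b|\le2KP\Delta+KP\sum_{b\notin\mathcal B}\lambda'_b ,$$

and the second bound follows. □

## S2 Theory: The Threshold with Many Channels

### S2.1 Assumptions and Conventions

We assume eq 3 throughout this section. Positive constants $c,C$ may depend on $\varepsilon$ and $\theta_0$. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $2^{-cM}$ for some such $c$ and all large $P$. All such bounds are uniform in the points and groups involved. Since $P=2^{o(M)}$, **a negligible quantity times a fixed power of $P$ is negligible.**

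With $u=X/\theta$, we have $\Phi=\mathbb E[u\ln u-u+1]$ and $0\le u\ln u-u+1\le(u-1)^2$. The central limit theorem and uniform integrability give $\theta\Phi(\theta)\to1/2$. Since $\Phi$ is continuous and positive,

$$c/\theta\le\Phi(\theta)\le1/\theta,\qquad cP\le G^*/\theta\le CP. \tag{S1}$$

We redefine $\theta=K/2^M$ and $G^*=P\ln2/\Phi(\theta)$. Because $|\Phi'|\le1+1/\theta$, this changes $G^*$ by a factor $1+o(1)$, which can be absorbed in $\varepsilon$. Note that $K=2^{M+o(M)}$.

We use the Chernoff bound $\Pr(Y\ge t)\le2^{-t}$ for binomial or Poisson $Y$ and $t\ge6\,\mathbb EY$.

### S2.2 Typical Patterns

A pattern is *close* to $x$ if it agrees with $x$ in more than $0.6P$ positions. Let $n_S(x)$ count the patterns that agree with $x$ on $S$, and let $n_S^\circ(x)$ count those among them that are not close to $x$. Put $\bar n=6\theta+M^2=P^{o(1)}$ and $\pi_u=\Pr(X=u)$.

**Lemma S2.1.** *With high probability, the patterns have the following properties.*

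*(a) Any two agree in $P/2\pm\sqrt{PM}$ positions.*

*(b) Every $x$ has at most 25 close patterns.*

*(c) $n_S(x)\le\bar n$ for all $x$ and all $M$-sets $S$.*

*(d) $|K^{-1}\sum_i\chi_T(z_i)|\le2^{-M/4}$ whenever $1\le|T|\le4$.*

*(e) For all $x,x'$, all integers $0\le u,v\le\bar n$, and a uniform $M$-set $S$,*

$$\Pr\nolimits_S(n_S^\circ(x)=u)=\pi_u+\mathrm{negl},$$

$$\Pr\nolimits_S\big(x_S\ne x'_S,\ n_S^\circ(x)=u,\ n_S^\circ(x')=v\big)=\Pr\nolimits_S(x_S\ne x'_S)\,\pi_u\pi_v+\mathrm{negl}.$$

*Proof.* Hoeffding's inequality and a union bound give (a) and (d). For (a), the failure probability is at most $K^2e^{-2M}=o(1)$.

For (b), represent points as unit vectors with entries $\pm P^{-1/2}$. The sum of 26 patterns close to $x$ would have inner product above $5.2$ with $x$, and hence squared norm above 27. By (a), that squared norm is $26+o(1)$.

Property (c) fails with probability at most $(2P)^M2^{-M^2}=o(1)$.

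For (e), first fix $x,x',S$ and average over the patterns. Each pattern contributes to $n_S^\circ(x)$ with probability $2^{-M}(1-O(e^{-cP}))$. If $x_S\ne x'_S$, no pattern contributes to both counts. Couple each pattern's contribution with a Poisson vector of the same mean. This shows that the counts are within TV distance $4K4^{-M}+O(\theta e^{-cP})$ of independent copies of $X$. The same coupling applies to a single count, so (e) holds in expectation.

A pattern that is not close to $x$ agrees with it on a random $S$ with probability at most $0.6^M$. Replacing one pattern therefore changes either left side in (e) by at most $4(0.6)^M$. By McDiarmid's inequality, a deviation above $0.9^M$ has probability at most $2\exp(-1.125^M/(8\theta))$. Since $1.125^M$ exceeds every power of $P$, we may take a union bound over $x,x',u,v$. □

From now on, we fix patterns with these properties, and probabilities refer to the allocation. By (c), (e), and the Poisson tail bound, expectations of polynomially bounded functions of these counts can be computed from the Poisson law with negligible error.

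### S2.3 Proof of Identifiability

We begin with a smoothed log-likelihood score, as in separate decoding for group testing.$^{13}$

**Lemma S2.2.** *Use $G_0=\lceil(1+\varepsilon/2)G^*\rceil$ groups. There are constants $L,c_1,C_1$ and a level $\Gamma\in[(1+\varepsilon/4)P\ln2,\ CP]$ such that w.h.p. some additive $H$ of weight $P^{1+o(1)}$ satisfies the following.*

*(i) $|H(z_i)-\Gamma|\le C\sqrt{PM}$ for every $i$.*

*(ii) $H(x)\le(1+\varepsilon/8)P\ln2$ if $x$ is at distance at least $LP/M$ from all patterns.*

*(iii) $H(x)-H(z_i)\le C_1Md$ whenever $x$ is at distance $d\in[1,LP/M)$ from $z_i$.*

*(iv) Apart from a negligible fraction of the patterns, called weak, the bound in (iii) improves to $-c_1Md$.*

*Proof.* Put $\tau=\varepsilon/8$ and

$$s(n)=\ln\big(\tau+(1-\tau)n/\theta\big),\qquad H(x)=\sum_gs(n_{S_g}(x)).$$

The weight bound follows from Lemma S2.1(c). Let $m=\mathbb Es(X+1)$ and $\Gamma=G_0m$. Concavity of the logarithm gives $(1-\tau)\Phi\le m\le1/\theta$, which proves the bounds on $\Gamma$. Also, $\mathbb Ee^{s(X)}=1$.

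Since $e^s\ge\tau$, for $|t|\le1$ we have

$$e^{ts}-1-ts\le t^2(e^{|s|}-1)^2\le t^2(e^s-1)^2/\tau^2.$$

Consequently,

$$\mathbb Ee^{ts(X+1)}\le1+tm+Ct^2/\theta. \tag{S2}$$

For (i), the only pattern close to $z_i$ is itself, so $n_S(z_i)=n_S^\circ(z_i)+1$. Independence of the groups, with eqs S1 and S2, gives $\mathbb Ee^{t(H(z_i)-\Gamma)}\le2e^{Ct^2P}$. Taking $t=\pm\sqrt{M/P}$ and a large constant in (i) bounds its failure probability by $4Ke^{-M}=o(1)$.

For (ii), each close pattern agrees with $x$ on $S$ with probability at most $e^{-L}$. Thus

$$\mathbb Ee^{H(x)}\le(1+25e^{-L}/\theta+\mathrm{negl})^{G_0}\le2^{\varepsilon P/16}$$

for a large constant $L$. Markov's inequality and a union bound over $2^P$ points prove (ii).

Now let $x$ be at distance $d\in[1,LP/M)$ from $z_i$. The only pattern close to $x$ is $z_i$. The probability that $S$ contains exactly one of the $d$ differing positions is

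$$\frac{Md}{P}\prod_{j=0}^{M-2}\Big(1-\frac{d-1}{P-1-j}\Big)\ge e^{-2L}\frac{Md}{P}. \tag{S3}$$

This is a lower bound for $p=\Pr_S(x_S\ne(z_i)_S)$.

A group with equal restrictions contributes zero to $H(x)-H(z_i)$. Any other group contributes $s(n_S^\circ(x))-s(n_S^\circ(z_i)+1)$. For $t\in[0,1]$, Jensen's inequality gives $\mathbb Ee^{ts(X)}\le1$. Lemma S2.1(e) and eq S2 therefore yield

$$\mathbb Ee^{t(H(x)-H(z_i))}\le\big[1-p(tm-Ct^2/\theta)+\mathrm{negl}\big]^{G_0}\le2e^{-2c_1Md}$$

for suitable small constants $t$ and $c_1$.

At this $x$, the bound in (iv) fails with probability at most $2e^{-c_1Md}$. With $C_1=2/t$, the bound in (iii) fails with probability at most $2e^{-2Md}$. There are at most $P^d=e^{o(Md)}$ choices of $x$. Summing over $x$, $d$, and $i$ proves (iii). Summing over $x$ and $d$ shows that each pattern is weak with negligible probability, and Markov's inequality proves (iv). □

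Weak patterns are rare enough that we can penalize their neighbors without harming the other patterns.

**Lemma S2.3.** *Fix $\gamma>0$. With $\lfloor\gamma P\rfloor$ further groups, w.h.p. there is an additive $H'$ of weight $P^{1+o(1)}$ that satisfies (i), (ii), and*

$$H'(x)-H'(z_i)\le-c_1Md/2$$

*for every $i$ and every $x$ at distance $d\in[1,LP/M)$ from $z_i$.*

*Proof.* Condition on the earlier groups. Let $J(x)$ count the new groups $g$ in which $x_g$ is at distance exactly one from $(z_j)_g$ for some weak $j$.

By Lemma S2.1(a), a group contributes to $J(z_i)$ with probability at most

$$(\text{number of weak patterns})\cdot M(1/2+o(1))^{M-1}=\mathrm{negl}.$$

Hence $\Pr(J(z_i)\ge C_2)\le(\gamma P\cdot\mathrm{negl})^{C_2}=o(1/K)$ for a large constant integer $C_2$. So w.h.p. $J\le C_2$ on all patterns.

By eq S3 and a Chernoff bound, a given set of $d<LP/M$ positions is met exactly once by at least $c_2Md$ new groups, except with probability $e^{-cMd}$. A union bound makes this hold for all such sets. Thus $J(x)\ge c_2Md$ at distance $d$ from a weak pattern.

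Take $H'=H-AJ$ with $A=(C_1+c_1)/c_2$. This never increases the score, and it changes the values at patterns by $O(1)$. Near every pattern, $H'(x)-H'(z_i)\le-c_1Md+AC_2$, which suffices because $M\to\infty$. □

It remains to equalize the values at the patterns. We use Gross's golfing method of correcting residuals with fresh batches.$^{14}$

**Lemma S2.4.** *Fix $\mathbf a\in\mathbb R^K$ and take $M\lfloor P/M^2\rfloor$ further groups. With high probability, some additive $F$ satisfies $F(z_i)=a_i$ for all $i$, has weight at most $P^{o(1)}\|\mathbf a\|_\infty$, and changes by at most $P^{-1+o(1)}\|\mathbf a\|_\infty$ when one bit is flipped. Moreover, condition 2 of Definition S1.2 holds.*

*Proof.* Split the groups into $M$ batches of size $G_1=\lfloor P/M^2\rfloor$. For batch $t$ and $\mathbf v\in\mathbb R^K$, define

$$F_t[\mathbf v](x)=\frac1{G_1}\sum_{g\in\text{batch }t}\ \sum_jv_j\big(\mathbf 1[x_g=(z_j)_g]-2^{-M}\big),$$

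and let $(\mathbf E_t\mathbf v)_i=v_i-F_t[\mathbf v](z_i)$. Each table is bounded by $(\bar n+\theta)\|\mathbf v\|_\infty/G_1=P^{-1+o(1)}\|\mathbf v\|_\infty$.

By Lemma S2.1(a), distinct patterns share a bucket with probability $2^{-M}(1\pm P^{-1/2+o(1)})$. Therefore $|\mathbb E(\mathbf E_t\mathbf v)_i|=o(1)\|\mathbf v\|_\infty$. If $\mathbf v$ is independent of batch $t$, Hoeffding's inequality gives $\|\mathbf E_t\mathbf v\|_\infty\le\|\mathbf v\|_\infty/4$, except with probability $\exp(-P^{1-o(1)})$.

Define the linear maps

$$R\mathbf v=\sum_{t=1}^MF_t[\mathbf E_{t-1}\cdots\mathbf E_1\mathbf v],\qquad\mathbf E=\mathbf E_M\cdots\mathbf E_1 .$$

The values of $R\mathbf v$ on the patterns are $(\mathbf I-\mathbf E)\mathbf v$. With high probability, every stage contracts as above when the starting vector is $\mathbf a$ or any of the $K$ standard basis vectors. For these vectors, $\|\mathbf E\mathbf v\|_\infty\le4^{-M}\|\mathbf v\|_\infty$, and the tables of $R\mathbf v$ are bounded by $P^{-1+o(1)}\|\mathbf v\|_\infty$. By linearity, both bounds hold for every $\mathbf v$ with an extra factor $K$.

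Since $K4^{-M}=o(1)$, the function $R(\mathbf I-\mathbf E)^{-1}\mathbf v$ interpolates any $\mathbf v$ and has weight at most $KP\|\mathbf v\|_\infty$. This proves condition 2. For the given vector $\mathbf a$, this interpolant is

$$F=R\mathbf a+R(\mathbf I-\mathbf E)^{-1}\mathbf E\mathbf a ,$$

whose tables are bounded by $(1+2K4^{-M})P^{-1+o(1)}\|\mathbf a\|_\infty$. Finally, each probe lies in at most one of these groups on average, so w.h.p. no probe lies in more than $M$. The weight and bit-flip bounds follow. □

### S2.4 Proof of Nonidentifiability

Here $G=\lfloor(1-\varepsilon)G^*\rfloor$. Let $\mathcal X$ be the set of points with no close pattern, and let $\nu^0$ be uniform on the patterns. For a measure $\nu$ and a bucket $a$ of group $g$, write $\nu_h(\cdot\,|\,a)$ for the law of $x_h$ under $\nu$, conditioned only on agreement with $a$ on $S_g\cap S_h$.

The first step is a truncated second moment argument of the kind used for channel resolvability.$^{15}$

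**Lemma S2.5.** *With high probability, any two groups share at most two probes, and there is a probability measure $\mu$ on $\mathcal X$ with the following property. For all $g\ne h$, the law of $(x_g,x_h)$ under $\mu$ is within negligible TV distance of the law $\nu_g^0(a)\nu_h^0(a'|a)$.*

*Proof.* The probability of an intersection of size at least three is at most $G^2M^6/P^3=o(1)$.

Put $w_g(x)=n_{S_g}(x)/\theta=2^M\nu_g^0(x_g)$. We will take $\mu$ proportional to $\mathbf 1_{\mathcal X}\prod_gw_g$. Fix $g\ne h$, condition on $S_g$ and $S_h$, and put

$$V=\mathbf 1_{\mathcal X}\prod_{f\ne g,h}w_f,\qquad V'=V\,\mathbf 1[V\le2^{(1-\varepsilon/2)P}].$$

For $x\in\mathcal X$, Lemma S2.1(e) gives $\mathbb EV(x)=1+\mathrm{negl}$.

For $u\ge0$ and $t\in[0,1]$,

$$u^{1+t}\le u+tu\ln u+t^2(u-1)^2 .$$

For $u\le1$, this follows from Taylor's theorem and $u\ln^2u\le(u-1)^2$. For $u\ge1$, the remainder is at most $t^2u(u-1-\ln u)\le t^2(u-1)^2$. It follows that

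$$\mathbb E(V-V')(x)\le2^{-t(1-\varepsilon/2)P}\,\mathbb EV(x)^{1+t}\le2\exp\big(-t\varepsilon P\ln2/2+t^2G/\theta\big).$$

By eq S1, this is at most $e^{-cP}$ for a small constant $t$.

Choose $\eta>0$ so that a ball of radius $\eta P$ has at most $2^{\varepsilon P/4}$ points. If $x,x'\in\mathcal X$ are farther apart than $\eta P$, then $\Pr_S(x_S=x'_S)$ is negligible. Lemma S2.1(c,e) then gives $\mathbb EV'(x)V'(x')\le1+\mathrm{negl}$. For every other pair, $\mathbb EV'(x)V'(x')\le2\cdot2^{(1-\varepsilon/2)P}$.

Fix any assignment on $S_g\cup S_h$, and let $U$ and $U'$ be the averages of $V$ and $V'$ over the corresponding subcube. The fraction of this subcube outside $\mathcal X$ is at most $4^MKe^{-P/50}$. The fraction of its pairs within distance $\eta P$ is at most $2^{2M-P+\varepsilon P/4}$. Hence $\mathbb EU'=1+\mathrm{negl}$ and $\mathbb EU'^2\le1+\mathrm{negl}$. Together with the truncation bound, this makes $\mathbb E|U-1|$ negligible.

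Relative to the uniform measure, the marginal of $\mathbf 1_{\mathcal X}\prod_fw_f$ on $S_g\cup S_h$ has density $w_gw_hU$. Since $w_gw_h\le P^{o(1)}$, its expected $L^1$ distance from $w_gw_h$ is negligible. By Markov's inequality, w.h.p. this distance is negligible for all pairs $g,h$ at once.

Finally, put $I=S_g\cap S_h$. The density $w_gw_h$ gives a compatible pair $(a,a')$ the mass

$$\nu_g^0(a)\,\nu_h^0(a'|a)\cdot2^{|I|}\nu^0(x_I=a_I).$$

The last factor is $1+\mathrm{negl}$ by Lemma S2.1(d). Normalizing proves the lemma. □

Next, we discard a few patterns to turn this average statement into a bound for every occupied bucket.

**Lemma S2.6.** *On the event of Lemma S2.5, we can remove a negligible fraction of the patterns so that the uniform measure $\nu$ on the rest has the following property. Let*

$$\mathcal X'=\{x\in\mathcal X:\nu_g(x_g)>0\text{ for all }g\}.$$

*For every $g$ and every $a$ with $\nu_g(a)>0$, there is a probability measure on $\{x\in\mathcal X':x_g=a\}$ whose marginal on each group $h\ne g$ is pointwise at most $(1+\delta)\nu_h(\cdot|a)$. Here $\delta>0$ is negligible.*

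*Proof.* Let $e(g,a)$ be the sum over $h\ne g$ of the TV distances between $\mu(x_h\in\cdot\mid x_g=a)$ and $\nu_h^0(\cdot|a)$. Set $e(g,a)=1$ if $\mu_g(a)=0$. By Lemma S2.5, $\sum_{g,a}\nu_g^0(a)e(g,a)\le\delta_1^2$ for some negligible $\delta_1>0$.

Remove each pattern that lies in any bucket with $e(g,a)>\delta_1$. This removes a fraction at most $\delta_1$. Each conditioning event involves at most two bits, so it has probability at least $1/5$ under both $\nu^0$ and $\nu$. Thus $\nu_h(\cdot|a)$ is within negligible TV distance of $\nu_h^0(\cdot|a)$.

Fix $a$ with $\nu_g(a)>0$, and put $\rho=\mu(\cdot\mid x_g=a)$. Multiply $\rho$ by

$$\prod_{h\ne g}\min\{1,\ \nu_h(x_h|a)/\rho_h(x_h)\}.$$

The result is supported in $\mathcal X'$, and its marginal on each $h\ne g$ is at most $\nu_h(\cdot|a)$. The mass lost is at most $\sum_{h\ne g}\mathrm{TV}(\rho_h,\nu_h(\cdot|a))$, which is negligible. Normalizing proves the lemma. □

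**Lemma S2.7.** *On the same event, some probability measure on $\mathcal X'$ has exactly the same marginal as $\nu$ in every group.*

*Proof.* Suppose not. The set $\mathcal X'$ is nonempty by Lemma S2.6. A separating hyperplane gives an additive $Q$ with $\mathbb E_\nu Q=0$ and $Q\ge1$ on $\mathcal X'$.

Write $Q=\sum_gQ_g$ with $\mathbb E_\nu Q_g=0$. Put

$$r_g=-\min_{a:\,\nu_g(a)>0}Q_g(a)\ge0,\qquad r=\sum_gr_g .$$

We will show that every such representation has $r\ge1/(5\delta)$, and that every such representation can be replaced by one with at most half the value of $r$. These two statements are contradictory.

For a bucket $a$ of group $g$, let $q_{hg}(a)$ be the mean of $Q_h$ under $\nu_h(\cdot|a)$. The function $Q_h+r_h$ is nonnegative on occupied buckets and has mean $r_h$. Hence $0\le q_{hg}+r_h\le5r_h$. Put

$$R_g=Q_g+\sum_{h\ne g}q_{hg},$$

so that $\mathbb E_\nu R_g=0$. Integrating $Q$ against the measure in Lemma S2.6 gives

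$$1\le R_g(a)+5\delta r\qquad\text{whenever }\nu_g(a)>0. \tag{S4}$$

Averaging over $\nu_g$ gives $r\ge1/(5\delta)$, which is the first statement. Equation S4 also gives $R_g\ge-5\delta r$ on occupied buckets, and hence $\mathbb E_\nu|R_g|\le10\delta r$.

Below, $T$ ranges over sets of one or two probes contained in some group. For $T\subseteq S_h$, put $c_{h,T}=\mathbb E_\nu[Q_h\chi_T]$, so that $|c_{h,T}|\le2r_h$. Put $c_T=\sum_{h:\,S_h\supseteq T}c_{h,T}$.

By Lemma S2.1(d), every character of degree one to four has negligible mean under $\nu$. Expand the indicator of the conditioning event in characters, and use $|S_g\cap S_h|\le2$. This gives

$$q_{hg}=\sum_{T\subseteq S_g\cap S_h}c_{h,T}\chi_T+\mathrm{negl}\cdot r_h .$$

Therefore, uniformly over buckets,

$$R_g=Q_g+\sum_{T\subseteq S_g}(c_T-c_{g,T})\chi_T+\mathrm{negl}\cdot r. \tag{S5}$$

Multiply by $\chi_T$, where $T\subseteq S_g$, and integrate against $\nu$. This yields $\mathbb E_\nu[R_g\chi_T]=c_T+\mathrm{negl}\cdot r$. The bound on $\mathbb E_\nu|R_g|$ now shows that $c_T=\mathrm{negl}\cdot r$ for every $T$.

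Assign each $T$ to one group containing it, and define

$$Q'_g=Q_g-\sum_{T\subseteq S_g}c_{g,T}\chi_T+\sum_{T\text{ assigned to }g}c_T\chi_T .$$

Then $\sum_gQ'_g=Q$ exactly. By eq S5, $Q'_g=R_g+\mathrm{negl}\cdot r$. Centering the $Q'_g$ does not change their sum. The new representation thus has $r'\le G\cdot\mathrm{negl}\cdot r\le r/2$, which is the second statement. □

### S2.5 The Threshold

**Theorem S2.8.** *Assume eq 3, with uniformly random barcodes and allocation, and fix $\varepsilon\in(0,1)$.*

1. *If $G\ge(1+\varepsilon)G^*$, then w.h.p. $\mathcal B$ is certified, and hence identifiable.*
2. *If $G\le(1-\varepsilon)G^*$, then w.h.p. there is a set $\mathcal B'\subseteq\mathcal B$ of size $(1-o(1))k$ with the following property. Every equal-concentration mixture on $\mathcal B'$ has the same data distribution as a mixture supported at distance at least $0.4P$ from $\mathcal B$.*

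*Proof.* For part 1, eq S1 gives $G-G_0\ge2\gamma P$ for some constant $\gamma>0$. There are thus enough groups to apply Lemmas S2.2, S2.3, and S2.4 in turn. In the last, take $a_i=\Gamma-H'(z_i)$. This vector is independent of the interpolation groups, and $\|\mathbf a\|_\infty\le P^{1/2+o(1)}$.

The function $Q=\Gamma-H'-F$ vanishes on the patterns and has weight $P^{1+o(1)}$. At distance $d\in[1,LP/M)$ from a pattern,

$$Q\ge c_1Md/2-dP^{-1/2+o(1)}\ge1 .$$

At all remaining points, $Q\ge\varepsilon P\ln2/8-P^{1/2+o(1)}\ge1$. This proves condition 1 of Definition S1.2, and Lemma S2.4 supplies condition 2.

For part 2, we may add groups until $G=\lfloor(1-\varepsilon)G^*\rfloor$. Apply Lemma S2.7, translate back to barcodes, and rescale. Deleting any mass at the zero barcode changes no nonzero bucket. Lemma S1.1 then shows that the data distributions are equal. □

## S3 Theory: The Threshold with a Fixed Instrument

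**Theorem S3.1.** *Fix $M\ge2$, $k\ge1$, and $\varepsilon\in(0,1)$, and take uniformly random barcodes and allocation. If $G\ge(1+\varepsilon)G^\dagger$, then w.h.p. $\mathcal B$ is certified. If $G\le(1-\varepsilon)G^\dagger$, then w.h.p. some member of $\mathcal B$ has the same data distribution as a mixture of two barcodes outside $\mathcal B$.*

*Proof.* Put $q=1-2^{1-M}$. Constants in this proof depend on $M$ and $k$.

*Below the threshold.* Take $b\in\mathcal B$. Its support has size $(1/2+o(1))P$ w.h.p. Say that a group *links* a probe $l$ in this support if it contains $l$ and another probe of the support. One group links $l$ with probability $p=(q+o(1))M/P$, and it links two given probes with probability $O(P^{-2})$.

The expected number of unlinked probes is at least $P^{\varepsilon-o(1)}$. Two given probes are both unlinked with probability

$$(1-2p+O(P^{-2}))^G=(1+o(1))(1-p)^{2G}.$$

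By Chebyshev's inequality, an unlinked $l$ exists w.h.p. Then $b$ has the same nonzero buckets as the pair $b-e_l$ and $e_l$, where $e_l$ is the standard basis vector. With high probability, neither belongs to $\mathcal B$, since the members of $\mathcal B\cup\{0\}$ are far apart.

*Above the threshold.* The *type* of probe $l$ is $(z_{1l},\dots,z_{Kl})\in\{0,1\}^K$. With high probability, each type has $(2^{-K}+o(1))P$ probes.

Choose a random pair of probes from each of the first $\lceil P\sqrt{\ln P}\rceil=o(G^\dagger)$ groups. Within each type, these pairs form a uniform random multigraph whose average degree tends to infinity. By the Erdős–Rényi giant component theorem, w.h.p. one component contains a fraction $1-o(1)$ of that type. Call the union of these components the *core*. With high probability, each pair of distinct types is represented by two core probes in some later group.

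For each probe $l$, consider the later groups $\{l\}\cup U$ with $U$ in the core. Each partitions the patterns according to their restrictions to $U$. We claim that w.h.p., for every $l$, the indicator vectors of the parts span $\mathbb R^K$.

Fix $\mathbf v\ne0$ and an index $i$ with $v_i\ne0$. Suppose that the patterns are placed independently and uniformly in $2^{M-1}$ parts. Given the other placements, at most one placement of pattern $i$ makes every part have $\mathbf v$-sum zero. The types in a random $U$ are asymptotically independent and uniform. A later group therefore supplies, for $l$, an indicator not orthogonal to $\mathbf v$ with probability at least $(q-o(1))M/P$. The probability that none does is at most $P^{-1-\varepsilon+o(1)}$.

Binary vectors span only finitely many proper subspaces of $\mathbb R^K$. Choosing one normal vector for each and taking a union bound over these vectors and $l$ proves the claim. Since there are finitely many binary bases, any vector in $[-1,1]^K$ can be interpolated using bounded coefficients on these indicators. This proves condition 2 of Definition S1.2.

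To construct $Q$, choose a spanning tree in each core component. Let $Q_1(x)$ count the tree edges whose endpoints receive different bits. When $Q_1(x)=0$, the signs $(-1)^{x_l}$ on the core define a function $f:\{0,1\}^K\to\{\pm1\}$ of the type.

The groups representing pairs of types give an additive $Q_2$ of bounded weight that equals $1-\sum_i\hat f(\{i\})^2$ whenever $Q_1=0$. Here $\hat f$ denotes the Walsh transform. By Parseval's identity, this value is nonnegative and vanishes only if $f$ is a linear form in the signs $(-1)^{\sigma_i}$. Since $f^2=1$, such a form must be $\pm(-1)^{\sigma_i}$ for some $i$.

Let $Q_3(x)=x_l$ for one core probe of type zero. This excludes the minus sign. For suitable constants $C$ and $C'$, the function $Q_0=CQ_1+C'(Q_2+Q_3)$ is therefore zero if $x$ agrees with a pattern on the core, and at least one otherwise.

For each $l$ outside the core, the spanning claim gives a bounded function $\phi_l$ of the core bits with $\phi_l(z_i)=(-1)^{z_{il}}$. Moreover, $(-1)^{x_l}\phi_l(x)$ is additive with bounded weight. Put

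$$Q(x)=C''P\,Q_0(x)+\sum_{l\notin\text{core}}\big(1-(-1)^{x_l}\phi_l(x)\big).$$

If $x$ agrees with $z_i$ on the core, then $Q(x)$ is twice its distance from $z_i$. Otherwise, $Q(x)\ge1$ for a large constant $C''$. The weight is $O(P^2)$, which proves condition 1. □

## S4 Finite Data and Other Allocations

**Corollary S4.1.** *Let $\mathcal B$ be certified, and let the true mixture $\boldsymbol\lambda^*$ have total rate at most $\Lambda$.*

1. *Suppose that $\boldsymbol\lambda^*$ is supported in $\mathcal B$ and that each group has $D$ droplets. For $\beta\in(0,1)$, with probability at least $1-\beta$, every mixture $\hat{\boldsymbol\lambda}$ with likelihood at least that of $\boldsymbol\lambda^*$ satisfies*

$$\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda^*\|_1\le12KP^4\,3^Me^\Lambda\sqrt{\frac{2^{M+1}G}{\beta D}},$$

*provided that the right side is at most one.*

2. *Suppose instead that $\boldsymbol\lambda^*$ has total rate $\omega>0$ outside $\mathcal B$. Then the droplet law of every mixture supported in $\mathcal B$ differs from the true law, in some group, by TV distance at least*

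$$e^{-\Lambda}\min\Big\{\frac12,\ \frac{\omega}{4\cdot3^MP^3}\Big\}.$$

*Proof.* Let $\hat p_g$ be the empirical droplet law in group $g$. Relative entropy is at most $\chi^2$ divergence, so

$$\mathbb E\sum_g\mathrm{KL}(\hat p_g\,\|\,p_{\boldsymbol\lambda^*,g})\le G2^M/D .$$

With probability at least $1-\beta$, the sum is at most $\kappa=G2^M/(\beta D)$. The likelihood assumption gives the same bound for $\hat{\boldsymbol\lambda}$. By Pinsker's inequality, the two model laws are within TV distance $\sqrt{2\kappa}$ in each group. Lemmas S1.1 and S1.2 give part 1.

For part 2, let $\zeta$ be the largest TV distance. If $\zeta\le e^{-\Lambda}/2$, the same lemmas give $\omega\le4\cdot3^MP^3e^\Lambda\zeta$. □

In both regimes, $2^M=O(k)$. The factors $2^M$ and $3^M$ above are therefore polynomial in $k$.

**Proposition S4.2.** *Assume eq 3, with $\theta=k/2^M$. Suppose that some allocation and decoder recover at least half of all $k$-sets of nonzero barcodes from their exact data distributions at unit concentrations. Then*

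$$G\ge(1-o(1))\frac{\ln N}{\ln(1+1/\theta)+\theta^{-1}\ln(1+\theta)} .$$

*Proof.* Each group has at most $\binom{k+2^M}{k}$ possible lists of bucket counts. Hence $\frac12\binom Nk\le\binom{k+2^M}{k}^G$. The result follows from

$$\ln\binom Nk\ge k\ln(N/k)=(1-o(1))k\ln N$$

and

$$\ln\binom{k+2^M}{k}\le k\ln(1+1/\theta)+2^M\ln(1+\theta).\qquad\square$$
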